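\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Sd}{\mathbb S^{d-1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\Ave}{Ave}
\newcommand{\proofstep}[1]{\par\medskip\noindent\textbf{#1}\par\smallskip}

\title{Relative Spectral Concentration and Uniform Recovery\\ in Sparse Latent-Space Graphs}
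\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The small Laplacian eigenvalues of a graph sampled from a kernel can lie far
below the operator norm of the sampling noise. We prove that they concentrate
nonetheless, with \emph{relative} error. For a general kernel, the lower half of
the spectrum is preserved up to a factor $1\pm O(\eps)$, where $\eps$ is explicit
in the expected degrees and a smoothed effective resistance. The low eigenspaces
are preserved according to their relative gaps. This is a vertex-sampling
counterpart of the Spielman--Srivastava theorem. For the spherical threshold
graph, and for every regular edge-transitive graph,
$\eps=O(\sqrt{\log n/(np)})$ with an absolute constant. In particular, the
spherical graph has spectral gap of order $p^{2/(d-1)}$ in every dimension
$d\ge3$ once $np\ge C\log n$.

We then show that, for all $d\ge4$, a spectral embedding recovers \emph{every}
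latent vector with error $O\bigl(\sqrt{(1+d/\log(1/p))\log n/(np)}\bigr)$. This
removes the lower bound $d\gg\log(1/p)$ from the recovery theorem of Fernandez~V
and Zhu and settles their uniform recovery problem for the spherical model.
\end{abstract}

\section{Introduction}

In a latent-space graph, each vertex carries a hidden point drawn from a common
distribution, and the weight or probability of an edge is a fixed function of
its two endpoints. This kernel has a Laplacian of its own, whose bottom
eigenfunctions describe the large-scale shape of the latent space. Spectral
embedding works when the graph inherits them.

The basic example is the spherical threshold graph. Here $U_1,\ldots,U_n$ are
independent uniform points of $\Sd$, two vertices are joined when
$\langle U_i,U_j\rangle\ge\tau$, and $\tau$ is chosen to give edge density $p$.
For small $p$ with $np\ge C\log n$, Fernandez~V and Zhu \cite{FZ} prove
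\begin{equation}\label{eq:FZ}
 \|A-\E A\|_{\op}\le C\bigl(\sqrt{np\log n}+np\tau\bigr).
\end{equation}
By the same method they recover the latent vectors, on average over the
vertices, when $\log(1/p)\ll d\ll np\log(1/p)/\log n$.

No operator-norm estimate can reach much lower dimensions. After division by the
degree, the noise has norm of order at least $(np)^{-1/2}$, while the spectral
gap of the kernel has order $p^{2/(d-1)}$. If the degree is polylogarithmic and
$d\ll\log n/\log\log n$, the gap is smaller than every power of the noise. The
same difficulty arises for any kernel that is not a good expander. We therefore
ask:
\begin{center}
\textit{Does a sparse sample inherit the spectrum of its kernel\\ at scales far
below the noise level?}
\end{center}
Theorem~\ref{thm:main} shows that it does, provided that no single point or pair
of points carries too much of the conductance. The size of the spectral gap plays
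no role, and the constants do not depend on the kernel.

\paragraph{Additive concentration}
General comparisons between a kernel matrix and its integral operator go back to
Koltchinskii and Gin\'e \cite{KG}. Refinements such as \cite{Braun} gain accuracy
for kernel eigenvalues near $0$, whereas the Laplacian calls for accuracy near
$1$. The spectral and recovery results for high-dimensional threshold graphs in
\cite{LMSY,LS,FZ,MM} likewise require the signal to exceed the norm of the noise.
Our concentration estimates build on the method of \cite{FZ}, which combines the
decoupling approach of \cite{KRM} with a Chernoff bound for positive operators.

\paragraph{Graph Laplacians in fixed dimension}
On a fixed manifold or domain, small eigenvalues are well understood
\cite{GGHS,CG,GLV}, even down to the percolation threshold \cite{AV}. Wahl
\cite{Wahl} treats all eigenvalues at once with an additive error, and
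conjectures a stochastic error of order $(np)^{-1/2}$ under further assumptions.
The constants in these results depend on the dimension. Arguments that fill
cells smaller than the connection radius need a degree exponential in $d$,
because halving the radius divides the volume by about $2^d$. At
$d=\sqrt{\log n}$, both such arguments and additive concentration need degree
$\exp(c\sqrt{\log n})$. We show that $C\log n$ suffices.

\paragraph{Sampling edges and sampling vertices}
Spielman and Srivastava \cite{SS} proved that sampling \emph{edges} according to
effective resistance preserves the Laplacian multiplicatively. Their proof sums
independent matrices on a fixed space. When \emph{vertices} are sampled, the
edges are dependent and the space itself is random. Vertex sampling is known to
preserve connectivity \cite{CGGHK} and expansion \cite{CHS,Muy} under suitable
hypotheses. For a vertex-transitive graph $\mathsf G$ of degree $\Delta$ sampled
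at rate $\varrho$, the results of \cite{CGGHK,CHS} apply when
$\varrho^2\Delta\gg\log|\mathsf G|$. We obtain the low spectrum with one more
logarithm. If the graph is edge-transitive, we need only that the sampled degree
$\varrho\Delta$ be logarithmic.

\paragraph{Recovering every latent vector}
Section~2.2 of \cite{FZ} leaves open whether the spectral embedding is accurate
at every vertex. The obstacle named there is that a row of $A$ is not independent
of the corresponding minor, as the leave-one-out method \cite{AFWZ} requires.
Theorem~\ref{thm:recovery} answers the question for the spherical model and
extends the answer to all dimensions $d\ge4$.

\section{Main results}

We give the general theorem first, then its consequences for spherical graphs,
transitive graphs, and doubling spaces.

\subsection{General kernels}

Let $(\Omega,\mu)$ be a standard probability space, and let
$W:\Omega^2\to[0,1]$ be symmetric and measurable, with
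\[
 q(x):=\int W(x,y)\,d\mu(y)\ge p>0\qquad\text{for every }x.
\]
Let $U_1,\ldots,U_n$ be independent samples from $\mu$, where $n\ge2$. In the
\emph{weighted model}, $A_{ij}=W(U_i,U_j)$ for $i\ne j$. In the \emph{Bernoulli
model}, edges are drawn independently with these probabilities. In both,
$A_{ii}=0$. The models coincide when $W$ is an indicator.

Write $\|F\|^2=\int F^2q\,d\mu$, and define
\[
 TF(x)=\frac1{q(x)}\int W(x,y)F(y)\,d\mu(y),\qquad
 \cE(F)=\frac12\iint W(x,y)\bigl(F(x)-F(y)\bigr)^2\,d\mu\,d\mu .
\]
Then $T$ is self-adjoint, $\cE(F)=\langle F,(I-T)F\rangle$, and $\tr T^2\le1/p$.
We assume that the kernel is connected, meaning that $\cE$ vanishes only on
constants. Let $1=\lambda_1^+>\lambda_2^+\ge\cdots$ be the positive eigenvalues
of $T$, followed by zeros if there are finitely many, and put
$\gamma_k=1-\lambda_k^+$. When $\lambda_k^+>0$, let $E_k$ be the span of the first
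$k$ eigenfunctions.

The \emph{smoothed resistance} between two points is
\[
 R(x,y)=\sup\bigl\{(TF(x)-TF(y))^2:\ \cE(F)\le1\bigr\}.
\]
It is the effective resistance between their neighborhoods. The smoothing removes
the inverse-degree terms that dominate ordinary resistance in geometric graphs
\cite{vLRH}. In an orthonormal eigenbasis $T\phi_a=\lambda_a\phi_a$,
\begin{equation}\label{eq:foster}
 R(x,y)=\sum_{\lambda_a\ne1}\frac{\lambda_a^2}{1-\lambda_a}
 \bigl(\phi_a(x)-\phi_a(y)\bigr)^2,
 \qquad
 \iint WR\,d\mu\,d\mu=2\sum_{\lambda_a\ne1}\lambda_a^2\le\frac2p .
\end{equation}
Here and below, $\phi_a=T\phi_a/\lambda_a$ at every point when $\lambda_a\ne0$.
The second identity is an analogue of Foster's theorem \cite{Foster}. It bounds
the average resistance of an edge, however small the spectral gap is. Put
\[
 \alpha=\sup_x\int W(x,y)R(x,y)\,d\mu(y),\qquad
 \beta=\sup_{x,y}W(x,y)R(x,y).
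\]
In the Bernoulli model, use instead $\beta=\sup\{R(x,y):W(x,y)>0\}$. Set
\begin{equation}\label{eq:eps}
 \eps=\sqrt{\Bigl(\frac1p+\alpha\Bigr)\frac{\log n}n}+\sqrt\beta\,\frac{\log n}n .
\end{equation}

Let $\cD=\diag(A\one)$ and $\overline\cD=(n-1)\diag(q(U_i))$. Let $\widehat L$ be
either $\cD^{-1}(\cD-A)$ or $\overline\cD{}^{-1}(\cD-A)$. Denote its eigenvalues
by $\widehat\gamma_1\le\cdots\le\widehat\gamma_n$, and the spectral projection for
the first $k$ of them by $\widehat P_k$. Finally, put $\Phi F=(F(U_i))_{i\le n}$
and $\|f\|_n^2=n^{-1}\sum_iq(U_i)f_i^2$.

\begin{theorem}[Relative spectral concentration]\label{thm:main}
For every $D>0$ there are constants $c_D,C_D>0$ such that, if $\eps\le c_D$, then
the following hold in either model with probability at least $1-n^{-D}$.
\begin{enumerate}
\item[(i)] For every $1\le k\le n/2$,
\[
 |\widehat\gamma_k-\gamma_k|\le C_D\,\eps\,\gamma_k .
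\]
\item[(ii)] For every $k$ with $\gamma_k\le1/2$ and $\gamma_k<\gamma_{k+1}$, and
every $F\in E_k$,
\[
 \|(I-\widehat P_k)\Phi F\|_n\le C_D\,\eps\,
 \frac{\sqrt{\gamma_k\gamma_{k+1}}}{\gamma_{k+1}-\gamma_k}\,\|F\| .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Why both resistance terms appear]\label{rem:sharp}
Join two cliques of equal mass through a set of small mass $h$ that is adjacent
to everything. Then $p\asymp1$ and $\alpha\asymp\beta\asymp1/h$, and a large
sample is likely to be disconnected if $n\ll\alpha$. Next, join two cliques on
$\Delta$ vertices by a perfect matching. Then $p=1/2$, $\alpha\le4$ and
$\beta\asymp\Delta$, and a large sample is likely to be disconnected if
$n^2\ll\beta$. Thus neither term can be dropped from \eqref{eq:eps}.
\end{remark}

\subsection{Spherical threshold graphs}

Let $\mu=\sigma$ be the uniform measure on $\Sd$, and let
$W(x,y)=\one_{\{\langle x,y\rangle\ge\tau\}}$ have density $p\le1/2$. Put
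\[
 \lambda=\E[\langle U_1,U_2\rangle\mid A_{12}=1],\qquad\gamma=1-\lambda .
\]
By Lemma~\ref{lem:cap}, $\gamma_2=\cdots=\gamma_{d+1}=\gamma$, and
$\gamma\asymp p^{2/(d-1)}$ with absolute constants.

\begin{theorem}[Spherical spectrum]\label{thm:sphere}
For every $D>0$ there is a constant $C_D>0$ such that, if $d\ge3$, $p\le1/2$ and
$np\ge C_D\log n$, then Theorem~\ref{thm:main} holds with $\eps$ replaced by
$\sqrt{\log n/(np)}$. In particular, with probability at least $1-n^{-D}$, the
graph is connected and
\[
 \Bigl|\frac{\widehat\gamma_2}{\gamma}-1\Bigr|\le C_D\sqrt{\frac{\log n}{np}} .
\]
\end{theorem}

Let $X\in\R^{n\times d}$ have rows $U_i^\top$. The estimator of $X$ is
$\widehat U=\sqrt{n/d}\,\widehat Y$, where the columns of $\widehat Y$ are
orthonormal eigenvectors chosen as follows.
\begin{itemize}
\item If $\lambda\le1/2$, take the top $d$ eigenvectors of $A-\E A$, as in
\cite{FZ}.
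\item If $\lambda>1/2$, take the eigenvectors of $\cD-A$ for its second to
$(d+1)$st smallest eigenvalues.
\end{itemize}
The first case includes all $d\ge8\log(1/p)$. Write $\|\cdot\|_{2,\infty}$ for the
largest Euclidean norm of a row.

\begin{theorem}[Uniform embedding recovery]\label{thm:recovery}
For every $D>0$ there are constants $c_D,C_D>0$ such that, if $d\ge3$, $p\le1/2$
and
\[
 \delta:=\sqrt{\frac{\log n}{np}\Bigl(1+\frac d{\log(1/p)}\Bigr)}\le c_D,
\]
then, with probability at least $1-n^{-D}$, there is an $O\in O(d)$ with
\begin{equation}\label{eq:op-recovery}
 \sqrt{d/n}\,\|\widehat UO-X\|_{\op}\le C_D\,\delta
\end{equation}
and, provided $d\ge4$,
\begin{equation}\label{eq:uniform}
 \|\widehat UO-X\|_{2,\infty}\le C_D\,\delta .
\end{equation}
\end{theorem}

The errors vanish whenever $np\gg\log n$ and $d\ll np\log(1/p)/\log n$.

\paragraph{Comparison with Fernandez~V--Zhu.}
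The root mean square error in \cite{FZ} is $O(\delta+\sqrt{\log(1/p)/d})$, for
$d\ge C\log(1/p)$. Theorem~\ref{thm:recovery} removes the second term and this
restriction on $d$, and it replaces the mean by the maximum. In their window the
estimator is exactly theirs. Their question for Gaussian latent vectors is not
treated here.

\paragraph{Information limit.}
Consistent recovery is impossible when $d\gtrsim np\log(1/p)$ \cite{MZ}. As in
\cite{FZ}, the upper end of our window is a factor $\log n$ below this limit.

\subsection{Transitive graphs and doubling spaces}

A finite graph is a kernel on its vertex set with the uniform measure. The sample
is then the subgraph induced by $n$ vertices drawn with replacement, in which
repeated vertices become nonadjacent twins.

\begin{corollary}[Vertex sampling]\label{cor:transitive}
Let $\mathsf G$ be a connected simple $\Delta$-regular graph, and put
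$\varrho=n/|\mathsf G|$, so that $np=\varrho\Delta$. Assume
$\varrho\Delta\ge\log n$. Then
\[
 \eps\le C\sqrt{\frac{\log n}{\varrho\Delta}}
 \quad\text{if $\mathsf G$ is edge-transitive},\qquad
 \eps\le C\sqrt{\frac{\log n}{\varrho\Delta}}+\frac{C\log n}{\varrho\sqrt\Delta}
 \quad\text{if $\mathsf G$ is vertex-transitive}.
\]
\end{corollary}

The matching in Remark~\ref{rem:sharp} shows that $\varrho^2\Delta\gtrsim1$ is
necessary in the vertex-transitive case.

\begin{corollary}[Doubling spaces]\label{cor:doubling}
Let $\Omega$ be a compact geodesic metric space whose balls satisfy
$0<\mu(B(x,2t))\le\kappa\,\mu(B(x,t))$. Let
$W=\one_{\{\operatorname{dist}\le r\}}$ and $p=\inf_x\mu(B(x,r))$. If
$np\ge\log n$, then $\eps\le C_\kappa\sqrt{\log n/(np)}$.
\end{corollary}

For neighborhood graphs this gives, up to $\sqrt{\log n}$, the stochastic rate
that \cite{Wahl} conjectures for Gaussian weights. It holds in relative form for
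all $k\le n/2$ and assumes no smoothness. The comparison is with the kernel
operator, so it does not include the deterministic error of approximating a
Laplace--Beltrami operator.

\subsection{Proof overview}

\paragraph{Noise proportional to the energy}
Let $H$ be the span of the eigenfunctions with $|\lambda_a|>1/4$. On a function
$F\in H$, the graph Laplacian averages differences $F(U_i)-F(U_j)$. Its error
therefore has norm $O(\eps\sqrt{\cE(F)})$. We prove this uniformly over $H$, along
with relative concentration of the energy. The resistance $R$ bounds the
contribution of one edge to these estimates.

\paragraph{Separating low and high frequencies}
The error $\eps\sqrt{\cE(F)}$ can still be much larger than $\cE(F)$. However, the
Laplacian is bounded below by a constant on the orthogonal complement of
$\Phi H$. Coupling to that complement can thus lower the energy by only
$O(\eps^2\cE(F))$. A split into low and high frequencies is also used in
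\cite{BMW}, for the hypercube with independently sampled edges.

\paragraph{From eigenspaces to single vertices}
We expose the latent points one at a time and measure the effect of each on one
row of a resolvent. This effect is linear in the other rows, which we split into
a bounded part and an excess. The bounded part gives a martingale with Bernstein
tails. By exchangeability, the excess contributes a small multiple of the
quantity being estimated. In low dimension the resolvent costs a factor
$1/\gamma$, and a Caccioppoli inequality for the excess gains it back. Combining
sensitivity estimates with elliptic estimates is an idea from stochastic
homogenization \cite{GO}.

\paragraph{Organization and notation}
Section~\ref{sec:tools} contains the concentration estimates.
Section~\ref{sec:relative} proves Theorem~\ref{thm:main} and its three
applications, and Section~\ref{sec:recovery} proves Theorem~\ref{thm:recovery}.
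Facts about spherical caps are in Appendix~\ref{sec:harmonics}.

We write $s=(\log n)/n$ and abbreviate $d\mu(x)$ to $dx$. A statement holds
\emph{with overwhelming probability} (w.o.p.) if, for each $D$, it has probability
at least $1-n^{-D}$ for constants $c,C$ depending only on $D$. Polynomially many
such statements may be intersected. We always assume that $\eps$, or $\delta$, is
small in terms of $D$, which forces $n$ to be large. The Euclidean norm is
$|\cdot|$.

\section{A two-sample framework for concentration}\label{sec:tools}

As in \cite[Section~3]{FZ}, we pass to two independent samples and apply a
concentration inequality to each in turn. Here the kernels may be vector- or
operator-valued. We decouple by splitting the sample, which keeps the constant
$1$ in front of the population norm.

\subsection{Two concentration inputs}

\begin{lemma}[Operator Bernstein]\label{lem:bernstein}
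Let $n/3\le m\le n$, and let $Z_1,\ldots,Z_m$ be independent copies of a random
operator $Z$ between separable Hilbert spaces. If $\|Z\|_{\mathrm{HS}}\le b$ and
$\|\E Z^*Z\|_{\op},\|\E ZZ^*\|_{\op}\le v$, then w.o.p.
\[
 \Bigl\|\frac1m\sum_{j=1}^mZ_j-\E Z\Bigr\|_{\op}\le C(\sqrt{vs}+bs).
\]
\end{lemma}

This is the intrinsic-dimension Bernstein inequality
\cite[Theorem~7.3.1]{Tropp}; see \cite{Minsker} for Hilbert spaces. Indeed, adding
a positive rank-one operator of norm $b^2$ to each variance of the sum makes the
intrinsic dimension at most $2m+2$. For scalars and vectors one may take
$v=\E\|Z\|^2$. For $Z\succeq0$ with $\tr Z\le b$ one may take
$v=b\|\E Z\|_{\op}$.

\begin{lemma}[Conditional form]\label{lem:conditional}
Let $n/3\le m\le n$, and let $V$ be independent of $U_1,\ldots,U_m$. Let
$Y_V(x)\succeq0$ and $\overline Y_V=\int Y_V(x)\,dx$. Suppose that
$\tr Y_V(x)\le n^3b$ always, and that w.o.p.\ $\tr Y_V(U_1)\le Cb$ and
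$\|\overline Y_V\|_{\op}\le a$. Then w.o.p.
\[
 \Bigl\|\frac1m\sum_{i=1}^mY_V(U_i)-\overline Y_V\Bigr\|_{\op}
 \le C(\sqrt{abs}+bs).
\]
\end{lemma}

\begin{proof}
By Markov's inequality, w.o.p.\ the set $\{x:\tr Y_V(x)>Cb\}$ has measure at most
$n^{-D-4}$. Fix such a $V$ with $\|\overline Y_V\|_{\op}\le a$, and replace $Y_V$
by zero on that set. The sum changes with probability at most $n^{-D-3}$, and the
mean changes by at most $b/n$. Now apply Lemma~\ref{lem:bernstein}.
\end{proof}

\subsection{Three estimates for sampled kernels}

\begin{proposition}\label{prop:ustat}
Let $\sqrt s\le\eps\le1$ and $v=\eps^2/s$, and let $\mathcal K$ be a
finite-dimensional Hilbert space. Each conclusion below holds w.o.p.
\begin{enumerate}
\item[(a)] Let $Y(x,y)=Y(y,x)\succeq0$ act on $\mathcal K$. If $\iint Y=I$,
$\sup_x\int\tr Y\,dy\le v$ and $\tr Y\le v/s$, then
\[
 \Bigl\|\frac1{n(n-1)}\sum_{i\ne j}Y(U_i,U_j)-I\Bigr\|_{\op}\le C\eps .
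\]
\item[(b)] Let $\xi:\Omega^2\to\mathcal K$ and
$\overline\xi(x)=\int\xi(x,y)\,dy$. Suppose that, for all $F\in\mathcal K$ and
$G\in L^2(\mu)$,
\begin{gather}
 \iint\langle\xi,F\rangle^2\le v\|F\|^2,\qquad
 \int\Bigl\|\int\xi(x,y)G(x)\,dx\Bigr\|^2dy\le v\int G^2,\label{eq:b1}\\
 \sup_x\int\|\xi\|^2dy\le\frac vs,\qquad
 \sup_y\int\|\xi\|^2dx\le\frac vs,\qquad
 \|\xi\|^2\le\frac v{s^2}.\label{eq:b2}
\end{gather}
Then, simultaneously for all $F\in\mathcal K$,
\[
 \frac1n\sum_i\Bigl\langle\frac1{n-1}\sum_{j\ne i}\xi(U_i,U_j)
 -\overline\xi(U_i),F\Bigr\rangle^2\le C\eps^2\|F\|^2 .
\]
\item[(c)] Let $h$ be a real symmetric kernel with operator norm $\Lambda\le1$ on
$L^2(\mu)$. If $\sup_x\int h^2\,dy\le v$ and $h^2\le v/s$, then
\[
 \frac1{n-1}\bigl\|\bigl(h(U_i,U_j)\one_{\{i\ne j\}}\bigr)_{i,j}\bigr\|_{\op}
 \le\Lambda+C\eps .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\proofstep{Step 1: Splitting the sample.}
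For any array in a normed space,
\[
 \frac1{n(n-1)}\sum_{i\ne j}a_{ij}=\Ave_Sa_S,\qquad
 a_S=\frac1{|S||S^c|}\sum_{i\in S,\,j\notin S}a_{ij},
\]
where $S$ ranges over the subsets of $[n]$ of size $\lfloor n/2\rfloor$. In the
three cases, take $a_{ij}$ to be
\[
 Y(U_i,U_j)-I,\qquad
 \sqrt n\,e_i\otimes\bigl(\xi(U_i,U_j)-\overline\xi(U_i)\bigr),\qquad
 \frac n2h(U_i,U_j)(e_ie_j^\top+e_je_i^\top).
\]
All have operator norm at most $n^3$. Suppose that $\|a_S\|_{\op}\le t$ w.o.p.\ for
each fixed $S$. Markov's inequality for $\Ave_S(\|a_S\|_{\op}-t)_+$ then bounds the
full sum by $t+1/n$ w.o.p. It therefore suffices to fix $S$. Write
$V=(V_j)$ for the points outside $S$.

\proofstep{Step 2: Part (a).}
Put $Y_V(x)=\Ave_jY(x,V_j)$. Lemma~\ref{lem:bernstein}, applied to the positive
operators $\int Y(x,V_j)\,dx$, gives $\|\overline Y_V-I\|_{\op}\le C\eps$. For fixed
$x$, the scalars $\tr Y(x,V_j)$ have mean at most $v$ and are at most $v/s$. Hence
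$\tr Y_V(x)\le Cv$ w.o.p. Apply Lemma~\ref{lem:conditional} with $a=C$ and $b=v$.

\proofstep{Step 3: Part (b).}
Put $\zeta_V(x)=\Ave_j\xi(x,V_j)-\overline\xi(x)$ and
$Y_V=\zeta_V\otimes\zeta_V$. Consider the operators
$F\mapsto\langle\xi(\cdot,V_j),F\rangle$ from $\mathcal K$ to $L^2(\mu)$. Their
variances are at most $v$ by \eqref{eq:b1}, and their Hilbert--Schmidt norms are
at most $\sqrt{v/s}$. Lemma~\ref{lem:bernstein} gives
$\|\overline Y_V\|_{\op}\le C\eps^2$. For fixed $x$, the same lemma and
\eqref{eq:b2} give $\|\zeta_V(x)\|^2\le Cv$ w.o.p. By
Lemma~\ref{lem:conditional},
\[
 \|a_S\|_{\op}^2=\frac n{|S|}\Bigl\|\Ave_{i\in S}Y_V(U_i)\Bigr\|_{\op}\le C\eps^2 .
\]

\proofstep{Step 4: Part (c).}
Put $Y_V(x)=|S^c|^{-1}g(x)g(x)^\top$ with $g(x)=(h(x,V_j))_j$. The operator
$\overline Y_V$ has the same nonzero eigenvalues as
$\Ave_jh(\cdot,V_j)\otimes h(\cdot,V_j)$, whose mean has norm $\Lambda^2$. Thus
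\[
 \|\overline Y_V\|_{\op}\le\Lambda^2+C(\Lambda\eps+\eps^2)\le(\Lambda+C\eps)^2 .
\]
As in Step~2, $\tr Y_V(x)\le Cv$ w.o.p. Lemma~\ref{lem:conditional} gives a bound
of the same form for $\Ave_{i\in S}Y_V(U_i)$. Its norm equals $\|a_S\|_{\op}^2$ up
to the factor $n^2/(4|S||S^c|)\le1+1/n$.
\end{proof}

\section{Proof of relative spectral concentration}\label{sec:relative}

Until Step~3 of the proof of Theorem~\ref{thm:main}, we work in the weighted
model. Put $K=\overline\cD{}^{-1}A$ and $L=\overline\cD{}^{-1}(\cD-A)$. Both are
self-adjoint for $\langle\cdot,\cdot\rangle_n$, and
\[
 \cE_n(f):=\langle f,Lf\rangle_n
 =\frac1{2n(n-1)}\sum_{i\ne j}W(U_i,U_j)(f_i-f_j)^2 .
\]
With $v=\eps^2/s$, the definition of $\eps$ gives
\begin{equation}\label{eq:params}
 1/p\le v,\qquad\alpha\le v,\qquad\beta\le v/s,\qquad v\le1/s .
\end{equation}
Conditionally on $U_i$, Lemma~\ref{lem:bernstein} applies to the scalars
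$W(U_i,U_j)/q(U_i)\le1/p$. Hence, w.o.p.,
\begin{equation}\label{eq:degrees}
 \|\overline\cD{}^{-1}\cD-I\|_{\op}=\|L-(I-K)\|_{\op}\le C\eps .
\end{equation}
For $\eps\le\eta<1$, let $H_\eta$ be the span of the $\phi_a$ with
$|\lambda_a|>\eta$. Its dimension is at most $1/(p\eta^2)\le1/s\le n/3$.

\begin{lemma}[Additive estimates]\label{lem:additive}
Fix $\eps\le\eta<1$, restrict $\Phi$ to $H_\eta$, and put $Q=K-\Phi T\Phi^*$. Then
w.o.p.
\[
 \|\Phi^*\Phi-I\|_{\op}\le C\eps/\eta,\qquad
 \|Q\|_{\op}\le\eta+C\eps,\qquad\|Q\Phi\|_{\op}\le C\eps .
\]
\end{lemma}

\begin{proof}
Put $k(x,y)=W(x,y)/\sqrt{q(x)q(y)}$ and
$\psi(x)=\sqrt{q(x)}\sum_{|\lambda_a|>\eta}\phi_a(x)\phi_a\in H_\eta$. Then
$k\le1/p$ and $\int k(x,y)^2\,dy\le1/p$. The functions $\sqrt q\,\phi_a$ are
orthonormal in $L^2(\mu)$. Projecting $k(x,\cdot)$ onto those with
$|\lambda_a|>\eta$ gives $k_\eta(x,y)=\langle T\psi(x),\psi(y)\rangle$. With
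$h=k-k_\eta$, Bessel's inequality and \eqref{eq:params} yield
\[
 \|T\psi\|^2\le v,\qquad\|\psi\|^2\le\frac v{\eta^2}\le\frac1s,\qquad
 \int h^2\,dy\le v,\qquad h^2\le\frac{4v}s .
\]
The first claim is Lemma~\ref{lem:bernstein} for $\psi(U_i)\otimes\psi(U_i)$.

Under the isometry $f\mapsto(\sqrt{q(U_i)/n}\,f_i)_i$ onto Euclidean space, $Q$
becomes
\[
 \frac{(h(U_i,U_j)\one_{\{i\ne j\}})_{i,j}}{n-1}
 +\frac{(k_\eta(U_i,U_j))_{i,j}}{n(n-1)}
 -\frac{\diag(k_\eta(U_i,U_i))}{n-1}.
\]
Since $|k_\eta|\le\sqrt{v/s}\le n\eps$, the last two terms have norm $O(\eps)$. The
kernel $h$ has operator norm at most $\eta$, so Proposition~\ref{prop:ustat}(c)
gives the second claim. Here and below, numerical factors are absorbed by using
$4\eps$ in that proposition.

For the third claim, apply part~(b) to $\xi(x,y)=h(x,y)\psi(y)$, for which
$\overline\xi=0$. The first inequality in \eqref{eq:b1} follows from
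$\int h^2\,dx\le v$. The left side of the second is at most
$(v/\eta^2)\,\eta^2\int G^2$. Finally, \eqref{eq:b2} follows from
$\|\psi\|^2\le1/s$.
\end{proof}

The next lemma measures errors by the energy of $F$ rather than by its norm.

\begin{lemma}[Energy estimates]\label{lem:energy}
W.o.p., every $F\in H:=H_{1/4}$ satisfies
\begin{align}
 |\cE_n(\Phi F)-\cE(F)|&\le C\eps\,\cE(F),\label{eq:energy}\\
 \|L\Phi F-\Phi(I-T)F\|_n^2&\le C\eps^2\,\cE(F),\label{eq:consistency}\\
 \frac1n\sum_i\int W(U_i,x)\bigl(F(U_i)-F(x)\bigr)^2\,dx&\le C\,\cE(F).
 \label{eq:semi}
\end{align}
\end{lemma}

\begin{proof}
Adding a constant to $F$ changes none of the statements. Let $\mathcal K$ be the
orthogonal complement of the constants in $H$, with inner product $\cE$. Let
$\rho(x,y)\in\mathcal K$ represent the functional $F\mapsto F(x)-F(y)$. By
\eqref{eq:foster},
\begin{equation}\label{eq:rho}
 \|\rho(x,y)\|_{\mathcal K}^2
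 =\sum_{|\lambda_a|>1/4,\ \lambda_a\ne1}
 \frac{(\phi_a(x)-\phi_a(y))^2}{1-\lambda_a}\le16R(x,y).
\end{equation}
The kernel $Y=\frac12W\rho\otimes\rho$ has integral $I$ and trace at most $8WR$. By
\eqref{eq:params}, Proposition~\ref{prop:ustat}(a) gives \eqref{eq:energy}.
Lemma~\ref{lem:bernstein} for $\int Y(U_i,x)\,dx$ gives \eqref{eq:semi}.

For \eqref{eq:consistency}, apply part~(b) to
$\xi(x,y)=W(x,y)\rho(x,y)/\sqrt{q(x)}$. Then
$\langle\overline\xi(x),F\rangle=\sqrt{q(x)}\,(F-TF)(x)$. Since
$\|\xi\|^2\le16WR/p$, the bounds \eqref{eq:b2} follow from \eqref{eq:params}. Also
$\iint\langle\xi,F\rangle^2\le2\cE(F)/p$. Finally, Cauchy--Schwarz gives
\[
 \Bigl\|\int\xi(x,y)G(x)\,dx\Bigr\|^2
 \le16\alpha\int\frac{W(x,y)}{q(x)}G(x)^2\,dx,
\]
and the integral of the right side over $y$ is $16\alpha\int G^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\proofstep{Step 1: Small eigenvalues of $L$.}
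By Lemma~\ref{lem:additive}, $\Phi$ is injective on $H$. Write each $f\in\R^n$
uniquely as $f=\Phi F+g$, with $F\in H$ and $g\perp\Phi H$. Since $\Phi^*g=0$, the
same lemma and \eqref{eq:degrees} give
\begin{equation}\label{eq:high}
 \cE_n(g)\ge(1-C\eps)\|g\|_n^2-\langle g,Qg\rangle_n\ge\tfrac23\|g\|_n^2 .
\end{equation}
Since $(I-T)F\in H$, \eqref{eq:consistency} gives
\[
 |\langle L\Phi F,g\rangle_n|
 =|\langle L\Phi F-\Phi(I-T)F,g\rangle_n|
 \le C\eps\sqrt{\cE(F)}\,\|g\|_n .
\]
Together with \eqref{eq:energy}, this proves that for every $f$,
\begin{equation}\label{eq:split}
 \cE_n(f)=(1+O(\eps))\bigl(\cE(F)+\cE_n(g)\bigr),\qquad
 \|f\|_n^2=(1+O(\eps))\bigl(\|F\|^2+\|g\|_n^2\bigr).
\end{equation}
The eigenvalues of the direct sum on the right are the numbers $1-\lambda_a$ with
$|\lambda_a|>1/4$, together with numbers that are at least $2/3$. If
$\gamma_k\le1/2$, the $k$th smallest is $\gamma_k$. The min--max principle proves
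(i) for $L$ and these $k$.

\proofstep{Step 2: The remaining eigenvalues of $L$.}
Let $\gamma_k>1/2$ and $k\le n/2$. By \eqref{eq:degrees}, it suffices to show that
the $k$th largest eigenvalue of $K$ is $\lambda_k^+ +O(\eps)$. Let $C_0$ be a large
constant.

If $\lambda_k^+\le C_0\eps$, use Lemma~\ref{lem:additive} with $\eta=C_0\eps$. Then
$\Phi T\Phi^*$ has fewer than $k$ positive eigenvalues and rank at most $n/3$. Its
$k$th largest eigenvalue is therefore $0$, and $\|Q\|_{\op}=O(\eps)$.

Otherwise take $\eta=\lambda_k^+/2$, and let $P$ be the orthogonal projection onto
$\Phi H_\eta$. Then $\|QP\|_{\op}\le C\eps$, so $K$ is within $C\eps$ of
\[
 \Phi T\Phi^*\oplus(I-P)Q(I-P).
\]
By min--max, the $k$th largest eigenvalue of the first block is
$\lambda_k^+(1+O(\eps/\eta))=\lambda_k^+ +O(\eps)$. The second block has norm at
most $\lambda_k^+/2+C\eps$, which is smaller. A union bound over $k$ completes (i)
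for $L$.

\proofstep{Step 3: Normalization and Bernoulli edges.}
In every case, $\widehat L$ is the operator of a form $\cE_*$ with respect to an
inner product $\langle\cdot,\cdot\rangle_*$. These are defined like $\cE_n$ and
$\langle\cdot,\cdot\rangle_n$, from $A$ and from $\cD$ or $\overline\cD$. We claim
that w.o.p.
\begin{equation}\label{eq:star}
 \cE_*(f)=(1+O(\eps))\cE_n(f),\qquad\|f\|_*^2=(1+O(\eps))\|f\|_n^2
 \qquad\text{for all }f .
\end{equation}
Then (i) follows by min--max. In the weighted model the claim is
\eqref{eq:degrees}.

In the Bernoulli model, condition on the points. The scalar Chernoff bound
handles the degrees. If $W(U_i,U_j)>0$, then \eqref{eq:rho}, \eqref{eq:high} and
\eqref{eq:split} give
\[
 \frac{(f_i-f_j)^2}{n(n-1)}
 \le\frac C{n^2}\Bigl(\beta\,\cE(F)+\frac np\|g\|_n^2\Bigr)
 \le\frac{C\eps^2}{\log n}\,\cE_n(f).
\]
Thus $\cE_*$ is a sum of independent positive forms with total mean $\cE_n$, each
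at most $C\eps^2\cE_n/\log n$. As in \cite{SS}, the matrix Chernoff inequality
\cite[Theorem~5.1.1]{Tropp} proves \eqref{eq:star}.

\proofstep{Step 4: Eigenspaces.}
Let $\gamma_k\le1/2$, so that $E_k\subset H$ and $k+1\le n/2$. For a unit
$F\in E_k$ and $f=\Phi F'+g$, put
\[
 \mathcal R(F,f)=\cE_*(\Phi F,f)-\langle\Phi(I-T)F,f\rangle_* .
\]
We claim that
\begin{equation}\label{eq:residual}
 |\mathcal R(F,f)|\le C\eps\bigl(\sqrt{\gamma_k\cE_*(f)}+\gamma_k\|f\|_*\bigr).
\end{equation}
By \eqref{eq:star}, we may replace $*$ by $n$ at this cost. On $\Phi F'$, both terms
of $\mathcal R$ equal $\cE(F,F')$ up to the same error, by \eqref{eq:energy},
Lemma~\ref{lem:additive} and \eqref{eq:split}. On $g$, use
\eqref{eq:consistency} and \eqref{eq:high}. This proves \eqref{eq:residual}.

Let $\Psi=(I-\widehat P_k)\Phi$ on $E_k$, and choose a unit $F$ attaining its norm
$t=\|\Psi F\|_*$. Let $f=\widehat L^{-1}\Psi F$, with the inverse taken on the range
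of $I-\widehat P_k$. Then $\|f\|_*\le t/\widehat\gamma_{k+1}$ and
$\cE_*(f)\le t^2/\widehat\gamma_{k+1}$. Since $\gamma_k\le2\widehat\gamma_{k+1}$ by
(i),
\[
 t^2=\cE_*(\Phi F,f)=\langle\Psi(I-T)F,f\rangle_*+\mathcal R(F,f)
 \le t^2\frac{\gamma_k}{\widehat\gamma_{k+1}}
 +C\eps t\sqrt{\frac{\gamma_k}{\widehat\gamma_{k+1}}} .
\]
If $\widehat\gamma_{k+1}-\gamma_k\ge\frac12(\gamma_{k+1}-\gamma_k)$, this gives
(ii). Otherwise (i) shows that $\gamma_{k+1}-\gamma_k\le C\eps\gamma_{k+1}$, and
(ii) follows from $t\le2$.
\end{proof}

The three applications now reduce to bounds on $R$.

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Lemma~\ref{lem:isosceles} gives $R\le16/p^2$ on edges. Hence $\alpha\le16/p$ and
$\beta\le16/p^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transitive}]
If $\mathsf G$ is edge-transitive, then $R$ is constant on edges, and
\eqref{eq:foster} gives $R\le2/p^2$ there. If $\mathsf G$ is vertex-transitive, then
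$\int WR\,dy$ is constant. Hence $\alpha\le2/p$ and
$\beta\le|\mathsf G|\alpha\le2\Delta/p^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:doubling}]
Constants here depend on $\kappa$. Fix $x$. For $z\in B(x,2r)$, let $m(z)$ be the
mean of $F$ on $B_z=B(z,r/4)$, and note that $\mu(B_z)\asymp q(x)$. If
$\operatorname{dist}(z,z')\le r/2$, then $W=1$ on $B_z\times B_{z'}$. Therefore
\[
 (m(z)-m(z'))^2\le\frac{C\cE(F)}{q(x)^2},\qquad
 \int_{B_z}(F-m(z))^2\le\frac{C\cE(F)}{q(x)} .
\]
Cover $B(x,2r)$ by $C$ such balls, and join each center to $x$ in four steps. This
gives $\int_{B(x,2r)}(F-m(x))^2\le C\cE(F)/q(x)$. Hence the kernel is connected, and
$R(x,y)\le C/q(x)^2$ on edges. It follows that $\alpha\le C/p$ and
$\beta\le C/p^2$.
\end{proof}

\section{Proof of uniform embedding recovery}\label{sec:recovery}

In this section $N=(n-1)p$, $B=(A-\E A)/N$, and $L=(\cD-A)/N$. Put
\[
 (M,z_0)=\begin{cases}(B,\lambda)&\text{if }\lambda\le1/2,\\
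 (L,\gamma)&\text{if }\lambda>1/2,\end{cases}
 \qquad\qquad w=\frac1{N\lambda^2}.
\]
By Lemma~\ref{lem:cap}, $\delta\asymp\eps/\lambda\asymp\sqrt{w\log n}$. Also
$d\lambda^2\le\tr T^2\le1/p$, so $ds\le C\delta^2$.

\subsection{The signal eigenspace}

\begin{lemma}[Signal cluster]\label{lem:cluster}
W.o.p., $M$ has $d$ eigenvalues within $C\delta z_0$ of $z_0$, and these are the
eigenvalues that define $\widehat Y$. All others are at distance at least $z_0/3$
from $z_0$. Moreover, with $\widehat P=\widehat Y\widehat Y^\top$,
\begin{equation}\label{eq:cluster}
 \|(I-\widehat P)X\|_{\op}\le C\delta\sqrt{n/d},\qquad
 \|\tfrac dnX^\top X-I\|_{\op}\le C\delta .
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:bernstein} gives the second bound in \eqref{eq:cluster}, and also
$|n^{-1}\sum_iU_i|\le C\sqrt s$. The latter implies
$\|n^{-1}\one\one^\top X\|_{\op}\le C\delta\sqrt{n/d}$.

If $\lambda>1/2$, then $\gamma_{d+2}\ge\frac{11}8\gamma$ by Lemma~\ref{lem:cap}, and
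$E_{d+1}$ consists of the affine functions. The claims follow from
Theorem~\ref{thm:sphere}, because
$\widehat P=\widehat P_{d+1}-n^{-1}\one\one^\top$.

If $\lambda\le1/2$, then $H_\eta$ consists of the affine functions for
$\eta=\frac58\lambda$. Lemma~\ref{lem:additive} gives
\[
 B=\lambda\tfrac dnXX^\top+Q',\qquad
 \|Q'\|_{\op}\le\tfrac58\lambda+C\eps,\qquad
 \|Q'X\|_{\op}\le C\eps\sqrt{n/d},
\]
where $Q'$ differs from $Q$ by $O(1/n)$ in norm. Up to $C\eps$, the matrix $B$ is
thus block diagonal for the column space of $X$ and its complement. This locates
the eigenvalues. Finally, $\|(B-\lambda)X\|_{\op}\le C\delta\lambda\sqrt{n/d}$, and
$|B-\lambda|\succeq\lambda/3$ on the range of $I-\widehat P$.
\end{proof}

\subsection{Two inputs for the rowwise estimate}

\begin{lemma}[Bernstein bound with a remainder]\label{lem:martingale}
Let $Z$ be a bounded function of $U_1,\ldots,U_n$. For $j\ge2$, let $Z^{(j)}$ be a
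bounded function that does not depend on $U_j$, and suppose that always
\[
 |Z-Z^{(j)}|\le a_j+y_j,\qquad y_j\ge0,\qquad0\le a_j\le b\le1,\qquad
 \E_{U_j}a_j^2\le v/n .
\]
Then, for $t=C_D(\sqrt{v\log n}+b\log n)$,
\[
 \E\bigl(Z-\E[Z\mid U_1]-t\bigr)_+^2\le2\sum_{j\ge2}\E y_j^2+n^{-D}.
\]
\end{lemma}

\begin{proof}
Write $Z-Z^{(j)}=\Delta_j'+\Delta_j''$ with $|\Delta_j'|\le a_j$ and
$|\Delta_j''|\le y_j$. Let $\E_j$ denote conditional expectation given
$U_1,\ldots,U_j$. Since $(\E_j-\E_{j-1})Z^{(j)}=0$,
\[
 Z-\E_1Z=\sum_{j\ge2}(\E_j-\E_{j-1})\Delta_j'
 +\sum_{j\ge2}(\E_j-\E_{j-1})\Delta_j''.
\]
The first martingale has increments at most $2b$ and predictable variance at most
$v$. By Freedman's inequality \cite{Freedman}, it exceeds $t$ with probability at
most $\exp(-t^2/(2v+4bt))\le n^{-D-6}$. It never exceeds $2n$. The second martingale
has second moment at most $\sum_j\E y_j^2$.
\end{proof}

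The second input concerns the Laplacian. For $f\in\mathbb C^n$, put
$\cQ(f)=f^*(L+\gamma)f$. For $x\in\Sd$, write $k\sim x$ when $W(x,U_k)=1$, and let
$\overline f_x$ be the mean of $f_k$ over these $k$. Define
\[
 \Gamma_x(f)=\frac1N\sum_{k\sim x}|f_k-\overline f_x|^2+\gamma|\overline f_x|^2
\]
if the number of such $k$ lies in $[0.9N,2N]$, and $\Gamma_x(f)=0$ otherwise.

\begin{lemma}[Local energy bounds]\label{lem:local}
Let $d\ge4$ and $\lambda>1/2$. W.o.p., for all $f$, all $x$, and all
$I\subset[n]$ with $|I|\le2N$,
\[
 \sum_{k\in I}|f_k|^2\le C\cQ(f),\qquad
 \Gamma_x(f)\le\frac CN\cQ(f),\qquad
 \int\Gamma_x(f)\,d\sigma(x)\le\frac Cn\cQ(f).
\]
\end{lemma}

\begin{proof}
We may take $f$ real. Write $f=\Phi F+g$ as before. Since
$\cE_n(f)+\gamma\|f\|_n^2=(p/n)\cQ(f)$, the bounds \eqref{eq:high} and
\eqref{eq:split} give
\begin{equation}\label{eq:Fg}
 \cE(F)+\gamma\|F\|^2\le\frac{Cp}n\cQ(f),\qquad|g|^2\le C\cQ(f).
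\end{equation}
Let $\theta_\ell$ be the eigenvalue of $T$ on harmonics of degree $\ell$, and
$m_\ell$ their dimension. Cauchy--Schwarz, the addition formula and
Lemma~\ref{lem:green} give
\[
 F(x)^2\le\frac1p\sum_{|\theta_\ell|>1/4}\frac{m_\ell}{1-\theta_\ell+\gamma}
 \,\bigl(\cE(F)+\gamma\|F\|^2\bigr)\le\frac CN\cQ(f),
\]
where the term $\ell=0$ is dominated by the term $\ell=1$. This proves the first
claim, and the first implies the second. For the third, use
\[
 \Gamma_x(f)\le\frac CN\sum_{k\sim x}\bigl(g_k^2+(F(U_k)-F(x))^2\bigr)
 +C\gamma F(x)^2 .
\]
Integrate over $x$, and apply \eqref{eq:semi} and \eqref{eq:Fg}.
\end{proof}

\subsection{The rowwise estimate}

\begin{proposition}\label{prop:rows}
If $d\ge4$, then $\|\widehat PX-X\|_{2,\infty}\le C\delta$ w.o.p.
\end{proposition}

\begin{proof}
\proofstep{Step 1: Resolvents and good events.}
Fix $z\in\mathbb C$ with $|z-z_0|=z_0/6$. Define $u\in\mathbb C^{n\times d}$, with
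rows $u_i$, by
\begin{equation}\label{eq:u}
 u=(z-z_0)(z-M)^{-1}X,\qquad\text{so that}\qquad Mu=zu+(z_0-z)X .
\end{equation}
We regard $U_i$ as the $i$th row of $X$.

Let $\cG$ be the event that Lemma~\ref{lem:cluster} holds and all degrees lie in
$[0.9N,2N]$. If $M=L$, include in $\cG$ the conclusion of Lemma~\ref{lem:local}. If
$M=B$, include instead
\begin{equation}\label{eq:cov}
 \Bigl\|\int b_xb_x^\top\,d\sigma(x)\Bigr\|_{\op}\le\frac{C\lambda^2}n,
 \qquad b_x=\frac1N\bigl(W(x,U_k)-p\bigr)_k .
\end{equation}
This is the bound on $\overline Y_V$ in Step~4 of Proposition~\ref{prop:ustat}, for
the kernel $W/p-1$, whose operator norm is $\lambda$. The event $\cG$ holds w.o.p.\
and is invariant under rotations and permutations.

On $\cG$, Cauchy's formula shows that $\widehat PX$ is the average of $u$ over the
circle of values of $z$. The function $(t-z_0)/(z-t)$ is $O(\delta)$ on the signal
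cluster and $O(1)$ on the rest of the spectrum. Hence
$\|u-X\|_{\op}\le C\delta\sqrt{n/d}$ by \eqref{eq:cluster}. Put
$Z_i=|u_i-U_i|\one_{\cG}$. Then $\sum_iZ_i^2\le C\delta^2n$, so symmetry gives
\begin{equation}\label{eq:mean}
 \E[Z_1\mid U_1]=\E Z_1\le C\delta,\qquad Z_1\le\sqrt n .
\end{equation}

Define $M^{(j)},u^{(j)},\cG^{(j)}$ and $Z_i^{(j)}$ in the same way from the graph
without vertex $j$, keeping the normalization $N$. This changes the estimates only
by factors $1+O(1/n)$. Let $G_j=(z-M^{(j)})^{-1}$ and
$\cG_*=\cG\cap\bigcap_j\cG^{(j)}$. On $\cG^{(j)}$, every eigenvalue $t$ of $M^{(j)}$
satisfies
\begin{equation}\label{eq:distance}
 |z-t|\ge c(|t|+z_0).
\end{equation}
Subtracting the two versions of \eqref{eq:u} gives, on $\cG_*$ and for $i,k\ne j$,
\[
 u_i-u_i^{(j)}=(G_jS_j)_i,\qquad
 (S_j)_k=\begin{cases}B_{kj}\,u_j&\text{if }M=B,\\
 A_{kj}(u_k-u_j)/N&\text{if }M=L.\end{cases}
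\]

Write $u_i=u_i'+u_i''$, where $u_i'$ is the projection of $u_i$ onto the ball of
radius $3$ about the origin. If $u_i''\ne0$, then $Z_i-1\ge|u_i|-2>1$. Hence
\begin{equation}\label{eq:excess}
 |u_i''|^2\le|u_i''|(1+|u_i|)\le4(Z_i-1)_+^2 .
\end{equation}
We shall split $S_j=S_j'+S_j''$ so that, on $\cG_*$,
\begin{equation}\label{eq:goal}
 |(G_jS_j')_1|\le a_j\quad(j\ge2),\qquad
 \sum_{j}\|G_jS_j''\|_{\mathrm F}^2\le Cw\sum_j(Z_j-1)_+^2,
\end{equation}
where $a_j$ always satisfies
\begin{equation}\label{eq:aj}
 a_j\le Cw,\qquad\E_{U_j}a_j^2\le Cw/n .
\end{equation}
We set $a_j=0$ unless $\cG^{(j)}$ holds and the degree of $j$ lies in $[0.9N,2N]$.

In both cases we use the following expression for the first row of the symmetric
matrix $G_j$. Let $m$ be the first diagonal entry of $M^{(j)}$, and put
$\omega=M^{(j)}e_1-me_1$. Then
\begin{equation}\label{eq:row}
 G_je_1=\frac{e_1+G_j\omega}{z-m},\qquad|z-m|\ge c\lambda,\qquad
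 |\omega|\le\frac C{\sqrt N}.
\end{equation}
Indeed, $m=0$ and $|z|\ge\frac56\lambda$ if $M=B$, while $m\ge0.9$ and
$|z|\le\frac7{12}$ if $M=L$. The vector $G_j\omega$ does not depend on $U_j$.

\proofstep{Step 2: The adjacency matrix.}
Let $b=(B_{kj})_{k\ne j}$, and put $S_j'=bu_j'$ and $S_j''=bu_j''$. We have
$|b|\le C/\sqrt N$ and $\|G_j\|_{\op}\le C/\lambda$. Thus $|G_jb|^2\le Cw$ and
$|G_j\omega|^2\le Cw$. The second part of \eqref{eq:goal} follows from
\eqref{eq:excess}. By \eqref{eq:row}, the first part holds with
\[
 a_j=\frac C\lambda\bigl(|b_1|+|b^\top G_j\omega|\bigr)
 \le\frac C\lambda\Bigl(\frac1N+\sqrt{\frac wN}\Bigr)\le Cw .
\]
By \eqref{eq:cov} for the graph without $j$,
\[
 \E_{U_j}a_j^2\le\frac C{\lambda^2}\Bigl(\frac p{N^2}+\frac{\lambda^2w}n\Bigr)
 \le\frac{Cw}n .
\]

\proofstep{Step 3: The Laplacian.}
Now $w\asymp1/N$. In this step $\cQ$ and $\Gamma$ refer to the graph without $j$.
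The rows of $S_j$ sum to $-(Lu)_j$, which \eqref{eq:u} expresses with coefficients
of order $\gamma$. Thus, for every vector $f$ and with
$\overline f=\overline f_{U_j}$,
\[
 f^\top S_j=\frac1N\sum_{k\sim U_j}(f_k-\overline f)(u_k-u_j)
 -\overline f\bigl(zu_j+(\gamma-z)U_j\bigr).
\]
Define $S_j'$ by this formula with $u'$ in place of $u$. Define $S_j''$ by the
formula with $u''$ in place of $u$ and without the term $(\gamma-z)U_j$.

Since $|u_k'|\le3$ and $|z|\le2\gamma$, Cauchy--Schwarz gives
\[
 |f^\top S_j'|\le C\,\Gamma_{U_j}(f)^{1/2},
 \qquad\text{and directly}\qquad|e_1^\top S_j'|\le CA_{1j}/N .
\]
The vector $\omega$ is supported on at most $2N$ vertices. By Lemma~\ref{lem:local},
$|\omega^\top f|^2\le C\cQ(f)/N$ for all $f$. Equivalently,
$\omega^\top(L^{(j)}+\gamma)^{-1}\omega\le C/N$. By \eqref{eq:distance}, this implies
$\cQ(G_j\omega)\le C/N$. The first part of \eqref{eq:goal} therefore holds with
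\[
 a_j=C\bigl(A_{1j}/N+\Gamma_{U_j}(G_j\omega)^{1/2}\bigr).
\]
The two bounds on $\Gamma$ in Lemma~\ref{lem:local} give $a_j\le C/N$ and
$\E_{U_j}a_j^2\le C/(nN)$, which is \eqref{eq:aj}.

For the excess, apply Cauchy--Schwarz and $\Gamma_{U_j}\le C\cQ/N$ to each column of
$S_j''$, and sum over the columns. With \eqref{eq:distance}, this gives
\begin{equation}\label{eq:column}
 \|G_jS_j''\|_{\mathrm F}^2
 \le\frac C\gamma\bigl\|(L^{(j)}+\gamma)^{-1/2}S_j''\bigr\|_{\mathrm F}^2
 \le\frac C{\gamma N}
 \Bigl(\frac1N\sum_kA_{jk}|u_k''-u_j''|^2+\gamma|u_j''|^2\Bigr).
\end{equation}
It remains to cancel the factor $1/\gamma$. Projection onto a convex set satisfies
$\operatorname{Re}\langle u_k'-u_j',u_k''-u_j''\rangle\ge0$. Testing \eqref{eq:u}
against $u''$ therefore yields the Caccioppoli inequality
\[
 \frac1{2N}\sum_{j,k}A_{jk}|u_k''-u_j''|^2
 \le\operatorname{Re}\sum_j\langle u_j'',(Lu)_j\rangle
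 \le C\gamma\sum_j|u_j''|(1+|u_j|).
\]
Summing \eqref{eq:column} over $j$ and using \eqref{eq:excess} proves the second
part of \eqref{eq:goal}.

\proofstep{Step 4: Absorbing the excess.}
Apply Lemma~\ref{lem:martingale} to $Z_1$ and $Z_1^{(j)}$. Take
$y_j=|(G_jS_j'')_1|$ on $\cG_*$ and $y_j=\sqrt n$ off $\cG_*$. By exchangeability
and \eqref{eq:goal},
\[
 \sum_{j\ge2}\E y_j^2
 \le\frac1n\E\Bigl[\one_{\cG_*}\sum_j\|G_jS_j''\|_{\mathrm F}^2\Bigr]
 +n^2\Pp(\cG_*^c)
 \le Cw\,\E(Z_1-1)_+^2+n^{-D}.
\]
By \eqref{eq:mean} and \eqref{eq:aj}, the lemma gives, for some $t_0=C\delta$,
\[
 \E(Z_1-t_0)_+^2\le Cw\,\E(Z_1-1)_+^2+3n^{-D}.
\]
When $\delta$ is small, $t_0\le1$ and $Cw\le1/2$. Hence
$\E(Z_1-t_0)_+^2\le6n^{-D}$, uniformly in $z$. Averaging over $z$ by Jensen's
inequality and summing over the vertices, we obtain
\[
 \E\bigl[\one_{\cG}(\|\widehat PX-X\|_{2,\infty}-t_0)_+^2\bigr]\le6n^{1-D}.
\]
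Since $\delta^2\ge1/n$ and $D$ is arbitrary, Markov's inequality completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Write the polar decomposition $\sqrt{d/n}\,\widehat Y^\top X=O\Sigma$. Then
$\Sigma^2=\frac dnX^\top\widehat PX$, so $\|\Sigma^{-1}-I\|_{\op}\le C\delta$ by
\eqref{eq:cluster}. Since $\widehat UO\Sigma=\widehat PX$,
\[
 \widehat UO-X=(\widehat PX-X)\Sigma^{-1}+X(\Sigma^{-1}-I).
\]
Now \eqref{eq:op-recovery} follows from \eqref{eq:cluster}. The rows of $X$ have unit
length, so \eqref{eq:uniform} follows from Proposition~\ref{prop:rows}.
\end{proof}

\appendix

\section{Spherical cap estimates}\label{sec:harmonics}

Throughout, $d\ge3$, $p\le1/2$, and $r=\arccos\tau\le\pi/2$. Let $P_\ell^{(d)}$ be
the Gegenbauer polynomial normalized by $P_\ell^{(d)}(1)=1$. On the
$m_\ell$-dimensional space of harmonics of degree $\ell$, the operator $T$ acts by
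\[
 \theta_\ell=\E\bigl[P_\ell^{(d)}(\langle U_1,U_2\rangle)\mid A_{12}=1\bigr].
\]
Thus $\theta_0=1$ and $\theta_1=\lambda$. Put $\nu_\ell=\ell(\ell+d-2)/(d-1)$. We use
the following classical formulas, which appear in \cite[Appendix~A]{FZ}. For
$\ell\ge1$, $j\ge2$ and $|t|\le1$,
\begin{gather}
 \theta_\ell=\lambda P_{\ell-1}^{(d+2)}(\tau),\qquad
 (P_\ell^{(d)})'=\nu_\ell P_{\ell-1}^{(d+2)},\qquad
 |P_j^{(d+2)}(t)|\le t^2+\frac{1-t^2}{d+1},\label{eq:gegenbauer}\\
 p\lambda=\frac{c_d}{d-1}(1-\tau^2)^{(d-1)/2},\qquad c_d\asymp\sqrt d .
 \label{eq:lambda}
\end{gather}

\begin{lemma}[Signal and gap]\label{lem:cap}
For $\ell\ge2$, $|\theta_\ell|\le\lambda(1-\frac34\gamma)$. Moreover,
$\gamma\asymp p^{2/(d-1)}$ and
\[
 c\min\Bigl\{1,\frac{\log(1/p)}d\Bigr\}\le\lambda^2\le\frac{2\log(1/p)}d .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:gegenbauer}, $|\theta_\ell|/\lambda\le1-\frac34(1-\tau)$, and
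$1-\tau\ge\gamma$. The angle of a random edge has density proportional to
$\sin^{d-2}$ on $[0,r]$, so it is at least $r/2$ with probability at least $1/2$.
Hence $\gamma\asymp r^2$.

The conditional mean $\lambda$ increases with $\tau$, and the case $\tau=0$ gives
$\lambda\ge c/\sqrt d$. Taking roots in \eqref{eq:lambda} then gives
$\sin r\asymp p^{1/(d-1)}$. If $\lambda\le1/2$, then $\tau\le\lambda$ and
\eqref{eq:lambda} yield
\[
 \log(1/p)\le C+\log(\lambda\sqrt d)+d\lambda^2\le Cd\lambda^2 .
\]
Finally, Jensen's inequality gives
$pe^{t\lambda}\le\E e^{t\langle U_1,U_2\rangle}\le e^{t^2/(2d)}$. Take $t=d\lambda$.
\end{proof}

The next lemma says that the cap kernel is edge-transitive up to an absolute
constant. This is why the dimension does not appear in Theorem~\ref{thm:sphere}.

\begin{lemma}[Every edge is comparable to the average]\label{lem:isosceles}
Let $\varphi$ be a rotation-invariant pseudometric on $\Sd$. If $W(x,y)=1$, then
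\[
 \varphi(x,y)^2\le8\,\E\bigl[\varphi(U_1,U_2)^2\mid A_{12}=1\bigr].
\]
In particular, $R(x,y)\le16/p^2$, and $1-P_\ell^{(d)}\le8(1-\theta_\ell)$ on
$[\tau,1]$.
\end{lemma}

\begin{proof}
Regard $\varphi$ as a function of the angle, and let $a\le r$ be the angle between
$x$ and $y$. The common angle from $x$ and $y$ to a point of their bisector takes
every value in $[a/2,\pi/2]$. Hence $\varphi(a)\le2\varphi(b)$ for all
$b\in[r/2,r]$. These angles carry at least half of the edge distribution, which
proves the inequality. Apply it to $\sqrt R$, using \eqref{eq:foster}. Apply it also
to $(1-P_\ell^{(d)})^{1/2}$, which is a pseudometric by the addition formula.
\end{proof}

\begin{lemma}[Green function bound]\label{lem:green}
If $d\ge4$, then
\[
 \sum_{\ell\ge1:\ |\theta_\ell|>1/4}\frac{m_\ell}{1-\theta_\ell}\le\frac Cp .
\]
\end{lemma}

\begin{proof}
\proofstep{Step 1: Eigenvalue bounds.}
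We claim that
\begin{equation}\label{eq:theta}
 \min\{1/16,\ \nu_\ell\gamma/2\}\le1-\theta_\ell\le\nu_\ell\gamma .
\end{equation}
The upper bound follows from $|(P_\ell^{(d)})'|\le\nu_\ell$. If
$1-\theta_\ell\le1/16$, then $P_\ell^{(d)}\ge1/2$ on $[\tau,1]$ by
Lemma~\ref{lem:isosceles}. The first formula in \eqref{eq:gegenbauer}, applied to the
cap with threshold $t\in[\tau,1)$, then gives $P_{\ell-1}^{(d+2)}(t)\ge1/2$. The
second formula gives $1-P_\ell^{(d)}(t)\ge\nu_\ell(1-t)/2$ on $[\tau,1]$. Averaging
over an edge proves the lower bound.

\proofstep{Step 2: Summation.}
Since $\tr T^2\le1/p$, we have $\sum_{|\theta_\ell|>1/4}m_\ell\le16/p$. By
\eqref{eq:theta}, the degrees with $\nu_\ell\gamma>1/8$ contribute at most $256/p$.

Let $1,\ldots,\ell_0$ be the remaining degrees, if there are any. For these
$\theta_\ell\ge7/8$. Since $\nu_\ell/\ell^2$ decreases and
$\nu_{\ell_0+1}\gamma>1/8$, we also have $1-\theta_\ell\ge c(\ell+1)^2/\ell_0^2$. The
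ratio
\[
 \frac{m_{\ell+1}}{m_\ell}=\frac{(2\ell+d)(\ell+d-2)}{(2\ell+d-2)(\ell+1)}
\]
increases with $d$ and equals $(\ell+2)^2/(\ell+1)^2$ at $d=4$. Hence
$m_\ell/(\ell+1)^2$ is nondecreasing in $\ell$, and Chebyshev's sum inequality gives
\[
 \sum_{\ell=1}^{\ell_0}\frac{m_\ell}{1-\theta_\ell}
 \le C\ell_0^2\sum_{\ell=1}^{\ell_0}\frac{m_\ell}{(\ell+1)^2}
 \le C\sum_{\ell=1}^{\ell_0}m_\ell\le\frac Cp .\qedhere
\]
\end{proof}

\end{document}
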